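\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{An Exactly Optimal Inertial Difference-of-Convex Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how far the sublinear rate of the difference-of-convex algorithm
(DCA) can be improved when the smooth part of the objective has curvature in
$[-m,L]$. For all $L,m>0$ we compute the smallest constant $c$ for which a
deterministic algorithm can bound the sum of its squared gradient norms by $c$
times the initial gap, up to a term that vanishes with the initial gradient.
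The same constant gives the optimal best-iterate rate among time-invariant
linear methods. It is attained by a shifted DCA with constant momentum, also
in the presence of a nonsmooth term. As $L/m\to\infty$ we have
$c\sim3\cdot2^{-1/3}L^{2/3}m^{1/3}$. Thus constant momentum accelerates
nonconvex problems, but it cannot reach the order $\sqrt{Lm}$ of double-loop
methods. For $m=L$ and every number of iterations, we also find a minimax
optimal method among all fixed-step methods with nonnegative coefficients.
\end{abstract}

\section{Introduction}
Consider the difference-of-convex problem
\[
 \minimize_{x\in\mathbb R^d}\;F(x)\coloneqq f_1(x)-f_2(x),\qquad
 f_1\in\cF_{\mu_1,\infty},\quad f_2\in\cF_{\mu_2,L_2},
\]
with $\mu_2<\mu_1<L_2<\infty$. Here $\cF_{\mu,L}$ consists of the proper closed
functions $f$ such that $f-\frac\mu2\|\cdot\|^2$ is convex and, if $L<\infty$,
$f$ is finite and $\frac L2\|\cdot\|^2-f$ is convex. A \emph{curvature shift}
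subtracts the same multiple of $\frac12\|\cdot\|^2$ from $f_1$ and $f_2$. It
preserves $L\coloneqq\mu_1-\mu_2$ and $m\coloneqq L_2-\mu_1$, as well as the
decomposition
\[
 F=\varphi+h,\qquad
 \varphi\coloneqq\tfrac{\mu_1}2\|\cdot\|^2-f_2\in\cF_{-m,L},\qquad
 h\coloneqq f_1-\tfrac{\mu_1}2\|\cdot\|^2\in\cF_{0,\infty}.
\]
After a shift by $\mu_1-1/\gamma$, DCA \cite{PL97} is proximal gradient descent
on $\varphi+h$ with stepsize $\gamma$. The case $h=0$ is smooth weakly convex
minimization.

Let $\Delta$ be the initial gap and $G^k$ the gradient mapping. Building on
\cite{AKZ24,RPG25a}, Rotaru, Patrinos and Glineur \cite{RPG25} proved tight
rates for DCA of the form $\frac1{2L}\min_{k\le N}\|G^k\|^2\le\Delta/(pN+O(1))$.
Their proofs telescope descent lemmas, so they bound $\sum_k\|G^k\|^2$ as well.
In their regime with a weakly convex $f_2$, the coefficient is, in our
normalization,
\begin{equation}\label{eq:pdca}
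 p=\gamma L\,\frac{(2-\gamma L)(2+\gamma m)}{2-\gamma L+\gamma m},
\end{equation}
which is also the exact leading coefficient of gradient descent for
$\gamma L\in[1,2)$ \cite{RGP24}. They propose to improve it by optimizing the
splitting. For a fixed splitting, however, $p<4$ no matter how small $m$ is.
We ask how large $p$ can be for \emph{any} method that uses the two operations
of DCA.

For extrapolated proximal gradient steps, Wen, Chen and Pong \cite{WCP17}
proved subsequential convergence when the momentum is below $\sqrt{L/(L+m)}$;
see \cite{OT19} for an inertial DCA. Double-loop methods have best-iterate rate
$\sqrt{Lm}\,\Delta/N$ up to logarithms \cite{CDHS18,KMM19}, which is the optimal
order \cite{ZG19}. On strongly convex functions, constant momentum already
attains the optimal linear rate \cite{VFL18,DT22}. We are not aware of a
corresponding sharp result for weakly convex functions. For $m=L$, Das Gupta,
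Van Parys and Ryu \cite{DVR24} used performance estimation \cite{DT14} to compute
optimal fixed-step methods for small $N$. These numerical methods slightly
outperform the stepsize $2/(\sqrt3L)$ of \cite{AKZ22}.

\begin{algorithm}[t]
\caption{Inertial DCA}\label{alg}
\KwData{momentum $\beta\in[0,1)$; $\gamma=(1+\beta)/L$; $y^{-1}=x^0\in\dom h$}
\For{$k=0,1,\dots$}{
 $\tilde x^k=x^k-\gamma\nabla\varphi(x^k)+\beta(x^k-y^{k-1})$\;
 $x^{k+1}=\prox_{\gamma h}(\tilde x^k)$ and
 $s^{k+1}=(\tilde x^k-x^{k+1})/\gamma\in\partial h(x^{k+1})$\;
 $G^k=\nabla\varphi(x^k)+s^{k+1}$ and $y^k=x^k-G^k/L$\;
}
\end{algorithm}

An iteration of Algorithm~\ref{alg} costs one gradient of $f_2$ and one shifted
DCA subproblem. Since $x^{k+1}=y^k+\beta(y^k-y^{k-1})$, it is Nesterov's method
\cite{Nes18} when $h=0$. In general it is the composite extension of that method
in the sense of \cite{THG17,BA25}. What is new is its tuning, its analysis and
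its optimality.

\smallskip\noindent\textit{Contributions.}
Theorem~\ref{thm:upper} shows that Algorithm~\ref{alg} achieves an explicit
coefficient $p_*$, which grows like $(L/m)^{1/3}$. Theorem~\ref{thm:lower} shows
that $p_*$ is exactly optimal, for all $L$ and $m$, in two senses: among all
deterministic algorithms for the sum of squares, and among all time-invariant
linear methods for the best iterate. The restriction in the second statement is
necessary, in view of the double-loop methods above. Theorem~\ref{thm:finite}
solves the design problem of \cite{DVR24} for every $N$ within a class
containing all methods with nonnegative coefficients.

\smallskip\noindent\textit{Theoretical setup and running assumptions.}
We call $G^k$ the gradient mapping and
$R^k\coloneqq\nabla\varphi(x^k)+s^k\in\partial F(x^k)$, $k\ge1$, the residual.
Both equal $\nabla F(x^k)$ when $h=0$.
\begin{assumption}
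$F_{lo}\coloneqq\inf F$ is finite. We write $\Delta\coloneqq F(x^0)-F_{lo}$.
\end{assumption}
Put $t\coloneqq m/(L+m)$ and $\tau\coloneqq1-t$. In all proofs we shift and scale
so that $\mu_2=0$ and $\mu_1=L=1$. Then $f_2\in\cF_{0,1/\tau}$, so
$\psi\coloneqq f_2^*-\frac\tau2\|\cdot\|^2$ is convex, where $f^*$ denotes the
convex conjugate of $f$.

\section{Sublinear convergence rates}
For $B>-1$ define
\begin{equation}\label{eq:def}
 q=\frac{\tau}{1+tB},\quad C(B)=\frac1{1-q^2}+B^2,\quad
 p(B)=\frac1{t\,C(B)},\quad \beta(B)=\frac{B(1+tB)}{1+B}.
\end{equation}
The derivative of $C$ is negative on $(-1,0]$, and $C(B)\to\infty$ as
$B\to\infty$. Hence $C$ has a minimizer $B_*>0$. We set
\[
 C_*\coloneqq C(B_*),\qquad \beta_*\coloneqq\beta(B_*),\qquad
 p_*\coloneqq p(B_*)>p(0)=2-t>1 .
\]

\begin{theorem}\label{thm:upper}
Let $B>0$ satisfy $p\coloneqq p(B)>1$, and run Algorithm~\ref{alg} with
$\beta=\beta(B)$. There are $\theta\in[0,1)$ and $K$, depending only on $t$ and
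$B$, such that $\hat G^k\coloneqq(1-\theta)G^k+\theta R^k$ satisfies
\begin{align}
 \frac{p}{2L}\sum_{k=1}^\infty\|\hat G^k\|^2
   &\le\Delta+K\|G^0\|\sqrt{\Delta/L},\label{eq:sum}\\
 \frac1{2L}\min_{1\le k\le N}\|\hat G^k\|^2
   &\le\bigl(1+KN^{-1/3}\bigr)\frac{\Delta}{pN}\qquad(N\ge1).\label{eq:min}
\end{align}
If $B=B_*$ and $L/m$ is large enough, then $\hat G^k=G^k$, and both bounds also
hold for $R^k$ with $p/3$ in place of $p$.
\end{theorem}

The proof is in Section~\ref{sec:proof}, and $\theta$ is given in
\eqref{eq:mult}. For $h=0$ we always have $\hat G^k=\nabla F(x^k)$.

To see the size of $p_*$, write
$C(B)=B^2+\frac{\tau}{2t(1+B)}+\frac12+\frac1{2(1+q)}$. The last two terms are
bounded, so $B_*\sim(4t)^{-1/3}$ and $C_*\sim3(4t)^{-2/3}$ as $t\to0$. Therefore
\begin{equation}\label{eq:asym}
 \frac{2L}{p_*}\sim\frac{3}{2^{1/3}}\,L^{2/3}m^{1/3},\qquad
 1-\beta_*\sim\Bigl(\frac{4m}{L}\Bigr)^{1/3}\qquad(L/m\to\infty).
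\end{equation}
Table~\ref{tab} compares $p_*$ with the coefficient of DCA.

\begin{table}[t]\centering
\caption{Rounded coefficients $p$ (larger is better) and optimal momentum.}
\label{tab}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|l|c|c|c|c|c|}\hline
$L/m$ & $1$ & $10$ & $10^2$ & $10^4$ & $10^6$\\\hline
Maximum of \eqref{eq:pdca} over $\gamma L\in[1,2)$
 & 1.53960 & 2.49 & 3.34 & 3.92 & 3.99\\\hline
Optimal coefficient $p_*$ & 1.54035 & 2.63 & 4.77 & 19.0 & 84.9\\\hline
Optimal momentum $\beta_*$ & 0.15 & 0.47 & 0.71 & 0.93 & 0.98\\\hline
\end{tabular}
\end{table}

\subsection{Lemmas to prove sublinear rates}
The first lemma is an inequality of Zames--Falb type \cite{ZF68,LRP16}. It
connects an iterate with all earlier ones.

\begin{lemma}\label{lem:memory}
Let $f$ be convex, $\ell\le f$ affine, $g_k\in\partial f(u_k)$ and $b_k\in[0,1]$
for $k\ge0$. Put $\eta_0=f(u_0)-\ell(u_0)$, $z_0=g_0-\nabla\ell$ and
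$z_k=g_k-g_{k-1}+b_{k-1}z_{k-1}$. If $\omega_1,\dots,\omega_n\ge0$ and
$\omega_{k+1}b_k\le\omega_k$ for $1\le k<n$, then
\[
 \sum_{k=1}^n\omega_k\ip{z_k}{u_k-u_{k-1}}\ge-\omega_1\eta_0 .
\]
The \emph{tangent start} $\ell=f(u_0)+\ip{g_0}{\cdot-u_0}$ gives $z_0=0$ and
$\eta_0=0$.
\end{lemma}
\begin{proof}
Let $\ell_k=f(u_k)+\ip{g_k}{\cdot-u_k}$, $\bar\ell_{-1}=\ell$ and
$\bar\ell_k=b_k\bar\ell_{k-1}+(1-b_k)\ell_k$. These are minorants of $f$, so
$\eta_k\coloneqq f(u_k)-\bar\ell_{k-1}(u_k)\ge0$. By induction,
$\ell_k-\bar\ell_{k-1}$ has gradient $z_k$. Its value at $u_k$ is $\eta_k$. Its
value at $u_{k-1}$ is at most
$f(u_{k-1})-\bar\ell_{k-1}(u_{k-1})=b_{k-1}\eta_{k-1}$. Hence
$\ip{z_k}{u_k-u_{k-1}}\ge\eta_k-b_{k-1}\eta_{k-1}$. Multiply by $\omega_k$ and
sum. \qed
\end{proof}

For the rest of this section, fix $B$ as in Theorem~\ref{thm:upper}. The letter
$K$ denotes constants that depend only on $t$ and $B$. Let $b=B/(1+B)$ and
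\begin{gather}
 \lambda_1=(p-1)b,\quad \lambda_2=\frac{\tau\lambda_1}{1+\beta-\beta b},\quad
 c_1=p-1-\lambda_2,\quad c_2=\tau(1+\lambda_1),\notag\\
 \lambda_3=\min\Bigl\{c_1,\frac{c_2-c_1}{\beta}\Bigr\},\quad
 \lambda_4=c_2-c_1-\beta\lambda_3,\quad
 \theta=\frac{c_1-\lambda_3}{p}.\label{eq:mult}
\end{gather}

\begin{lemma}[Multipliers]\label{lem:mult}
We have $\beta^2<\tau$ and
\begin{equation}\label{eq:key}
 p(1+\beta^2)=1+\tau+2\tau\lambda_1 .
\end{equation}
Moreover $\lambda_1,\dots,\lambda_4\ge0$, $\lambda_2\le\tau\lambda_1\le p-1$,
$\theta\in[0,1)$ and $p\theta^2\le c_2$.
\end{lemma}
\begin{proof}
Let $\varrho=\frac{1+tB}{1+B}=1-\tau b$. Then $\beta=B\varrho\ge b$,
$q\varrho=\varrho-t$ and $B(\varrho-t)=1-\varrho$. So
$t(2\varrho-t)=\varrho^2-(\varrho-t)^2=(1-q^2)\varrho^2$, and \eqref{eq:def} gives
\[
 0<\frac{2\varrho-t}{p}=\varrho^2+B^2\bigl(\varrho^2-(\varrho-t)^2\bigr)
 =2\varrho-1+\beta^2 .
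\]
Substituting $\varrho=1-\tau b$ gives \eqref{eq:key}. The same identity reads
$(p-1)(2\varrho-1+\beta^2)=\tau-\beta^2$, so $\beta^2<\tau$. Clearly
$0\le\lambda_2\le\tau\lambda_1\le p-1$, hence $c_1\ge0$. Since
$\beta-\beta b=b\varrho$ and $\tau b^2\varrho\le\beta^2$,
\[
 c_1-\tau\lambda_1=(p-1)\Bigl(2\varrho-1+\frac{\tau b^2\varrho}{1+b\varrho}\Bigr)
 \le\tau-\beta^2 .
\]
Thus $c_1\le c_2$. It follows that $\lambda_3,\lambda_4\ge0$ and
$0\le p\theta\le c_1\le\min\{p-1,c_2\}$. \qed
\end{proof}

Write $\xi^k=\nabla f_2(x^k)=x^k-\nabla\varphi(x^k)$, so that
$y^k=\xi^k-s^{k+1}$ and $\pi^k\coloneqq x^k-\tau\xi^k\in\partial\psi(\xi^k)$. Let
$a_{-1}=0$, $a_k=y^k-y^{k-1}$ for $k\ge0$, and $e_k=s^{k+1}-s^k$ for $k\ge1$. Then
\begin{equation}\label{eq:rel}
\begin{aligned}
 G^k&=\beta a_{k-1}-a_k, &\quad x^{k+1}-x^k&=(1+\beta)a_k-\beta a_{k-1}
   &&(k\ge0),\\
 R^k&=G^k-e_k, & \xi^k-\xi^{k-1}&=a_k+e_k&&(k\ge1).
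\end{aligned}
\end{equation}
We track $A_k\coloneqq f_2^*(\xi^k)-h^*(s^{k+1})-\frac12\|y^k\|^2$, a variant of
the Toland dual objective \cite{Tol79}.

\begin{lemma}[Decrease after one iteration]\label{lem:step}
For $k\ge0$ we have $A_k+\frac{\beta^2}2\|a_k\|^2\ge F_{lo}$. For $k\ge1$,
\begin{equation}\label{eq:step}
 A_{k-1}-A_k\ge D_k\coloneqq-\ip{G^k}{a_k}-\tfrac12\|a_k\|^2
 +\tfrac\tau2\|a_k+e_k\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Use $f_2^*(\xi^k)\ge\ip{\xi^k}{x^{k+1}}-f_2(x^{k+1})$ and
$h^*(s^{k+1})=\ip{s^{k+1}}{x^{k+1}}-h(x^{k+1})$. They give
$A_k\ge F(x^{k+1})-\frac12\|x^{k+1}-y^k\|^2$, and $x^{k+1}-y^k=\beta a_k$.

For $k\ge1$ the point $x^k$ belongs to $\partial f_2^*(\xi^k)$ and to
$\partial h^*(s^k)$. Hence
\begin{align*}
 f_2^*(\xi^{k-1})-f_2^*(\xi^k)&\ge-\ip{x^k}{a_k+e_k}+\tfrac\tau2\|a_k+e_k\|^2,\\
 h^*(s^{k+1})-h^*(s^k)&\ge\ip{x^k}{e_k}.
\end{align*}
Add these to
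$\frac12\|y^k\|^2-\frac12\|y^{k-1}\|^2=\ip{y^k}{a_k}-\frac12\|a_k\|^2$ and use
$G^k=x^k-y^k$. \qed
\end{proof}

\begin{lemma}[A priori bounds]\label{lem:apriori}
For all $n\ge0$ we have $A_n\le F(x^0)$. Moreover
$(\tau-\beta^2)\sum_{k\ge0}\|a_k\|^2+\tau\sum_{k\ge1}\|e_k\|^2\le2\Delta$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:memory} to $h^*$ with $(u_k,g_k)=(s^{k+1},x^{k+1})$,
$b_k=\beta/(1+\beta)$, $\omega_k=1$ and $\ell=\ip{x^0}{\cdot}-h(x^0)$. By
\eqref{eq:rel}, $z_k=(1+\beta)a_k$. Therefore
$\tau\sum_{k=1}^n\ip{a_k}{e_k}\ge-\eta_0$, where
$\eta_0=h^*(s^1)+h(x^0)-\ip{s^1}{x^0}\ge0$.

Since $f_2^*(\xi^0)=\ip{\xi^0}{x^0}-f_2(x^0)$, we have
$A_0=F(x^0)-\frac12\|a_0\|^2-\eta_0$. Also
$D_k=\frac12\|G^k\|^2-\frac{\beta^2}2\|a_{k-1}\|^2+\frac\tau2\|a_k+e_k\|^2$.
Summing \eqref{eq:step} now gives
\[
 F(x^0)-A_n-\frac{\beta^2}2\|a_n\|^2\ge
 \frac{\tau-\beta^2}2\sum_{k=0}^n\|a_k\|^2+\frac\tau2\sum_{k=1}^n\|e_k\|^2 .
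\]
The left side is at most $\Delta$ by Lemma~\ref{lem:step}. \qed
\end{proof}

\begin{lemma}[Sharp tail bound]\label{lem:tail}
Let $j\ge0$ and $d_j=\|a_{j-1}\|+\|a_j\|$. Then
\[
 \sum_{k>j}\Bigl(\frac p2\|\hat G^k\|^2+\frac{c_2-p\theta^2}2\|e_k\|^2\Bigr)
 \le\Delta+Kd_j\sqrt\Delta .
\]
\end{lemma}
\begin{proof}
Let $w_j=0$ and $w_k=e_k+bw_{k-1}$ for $k>j$. For $k\ge j$ let
$\hat z_k=(1+tB)a_{k-1}-\tau(a_k+w_k)$. For $k>j$ define
\begin{align*}
 I^1_k&=\ip{\hat z_k}{a_k+e_k}, & I^2_k&=\ip{w_k}{(1+\beta)a_k-\beta a_{k-1}},\\
 I^3_k&=\ip{e_k}{(1+\beta)a_k-\beta a_{k-1}}, & I^4_k&=\ip{e_k}{a_k}.
\end{align*}
We claim that
\begin{equation}\label{eq:four}
 \sum_{k=j+1}^nI^i_k\ge-Kd_j\sqrt\Delta\qquad(i=1,\dots,4,\ n>j).
\end{equation}
We use Lemma~\ref{lem:memory} with unit weights and the tangent start at index
$j$. We also use $\|a_k\|,\|e_k\|\le K\sqrt\Delta$, from Lemma~\ref{lem:apriori}.
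\begin{enumerate}
\item Take $\psi$ at $(\xi^k,\pi^k)$ and $b_k=b$. Since $b(1+tB)=\beta$ and
 $tB+\tau b=\beta$, relations \eqref{eq:rel} give
 $\hat z_k-b\hat z_{k-1}=\pi^k-\pi^{k-1}$. Thus $z_k=\hat z_k-b^{k-j}\hat z_j$,
 where $\|\hat z_j\|\le Kd_j$.
\item Take $h$ at $(x^{k+1},s^{k+1})$ and $b_k=b$. Then $z_k=w_k$.
\item Here $I^3_k=\ip{s^{k+1}-s^k}{x^{k+1}-x^k}\ge0$ by monotonicity of
 $\partial h$.
\item Take $h^*$ at $(s^{k+1},x^{k+1})$ and $b_k=\frac\beta{1+\beta}$. Then
 $z_k=(1+\beta)\bigl(a_k-(\frac\beta{1+\beta})^{k-j}a_j\bigr)$.
\end{enumerate}
Summing the geometric error terms in cases 1 and 4 proves \eqref{eq:four}.

Let $V_k=\frac{p\beta^2}2\|a_k\|^2-\lambda_2\beta b\ip{w_k}{a_k}
+\frac{\tau\lambda_1}2\|w_k\|^2$. The key identity is
\begin{equation}\label{eq:identity}
\begin{aligned}
 D_k-\sum_{i=1}^4\lambda_iI^i_k={}&\frac p2\|G^k-\theta e_k\|^2
 +\frac{c_2-p\theta^2}2\|e_k\|^2\\
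 &+V_k-V_{k-1}+\frac{\tau\lambda_1(1-b^2)}2\|w_{k-1}\|^2 .
\end{aligned}
\end{equation}
To check it, use $\lambda_1(1+tB)=(p-1)\beta$ and sort the left side into three
groups. By \eqref{eq:key}, the terms quadratic in $a$ are
\[
 -p\beta\ip{a_{k-1}}{a_k}+\tfrac{1+\tau+2\tau\lambda_1}2\|a_k\|^2
 =\tfrac p2\|G^k\|^2+\tfrac{p\beta^2}2\bigl(\|a_k\|^2-\|a_{k-1}\|^2\bigr).
\]
Substitute $w_k=e_k+bw_{k-1}$ in $\ip{w_k}{a_{k-1}}$. The mixed terms become
\begin{multline*}
 \beta(\lambda_3-c_1)\ip{a_{k-1}}{e_k}
 +\bigl(c_2-(1+\beta)\lambda_3-\lambda_4\bigr)\ip{a_k}{e_k}\\
 +\bigl(\tau\lambda_1-(1+\beta)\lambda_2\bigr)\ip{w_k}{a_k}
 +\lambda_2\beta b\ip{w_{k-1}}{a_{k-1}}.
\end{multline*}
By \eqref{eq:mult} they equal
$-p\theta\ip{G^k}{e_k}-\lambda_2\beta b\bigl(\ip{w_k}{a_k}-\ip{w_{k-1}}{a_{k-1}}\bigr)$.
The remaining terms are
\[
 \tfrac\tau2\|e_k\|^2+\tau\lambda_1\ip{w_k}{e_k}
 =\tfrac{c_2}2\|e_k\|^2+\tfrac{\tau\lambda_1}2\bigl(\|w_k\|^2-b^2\|w_{k-1}\|^2\bigr).
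\]
This proves \eqref{eq:identity}.

Sum \eqref{eq:identity} over $j<k\le n$, and use \eqref{eq:step} and
\eqref{eq:four}. Since $\hat G^k=G^k-\theta e_k$, the corresponding partial sum in
the statement is at most $(A_j+V_j)-(A_n+V_n)+Kd_j\sqrt\Delta$. Here
$A_j\le F(x^0)$, and $V_j\le Kd_j\sqrt\Delta$ because $w_j=0$. Finally,
$\lambda_2^2b^2\le(p-1)\tau\lambda_1$ implies $V_n\ge\frac{\beta^2}2\|a_n\|^2$.
Hence $A_n+V_n\ge F_{lo}$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}
\begin{proof}
Since $d_0=\|G^0\|$, Lemma~\ref{lem:tail} with $j=0$ gives \eqref{eq:sum}. By
Lemma~\ref{lem:apriori}, $\sum_jd_j^2\le K\Delta$. So some integer
$0\le j<N^{2/3}$ has $d_j\le KN^{-1/3}\sqrt\Delta$. For this $j$,
Lemma~\ref{lem:tail} gives
\[
 \tfrac p2(N-j)\min_{j<k\le N}\|\hat G^k\|^2\le(1+KN^{-1/3})\Delta .
\]
As $N/(N-j)\le1+KN^{-1/3}$, we obtain \eqref{eq:min}.

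Now let $B=B_*$ and $t\to0$. Then $b,\beta,\tau\to1$, so $c_1/p\to0$ and
$c_2/p\to1$. For small $t$ we thus have $\lambda_3=c_1$, $\theta=0$ and
$c_2\ge p/2$. By Cauchy--Schwarz,
$\|R^k\|^2\le\frac3p\bigl(p\|G^k\|^2+c_2\|e_k\|^2\bigr)$. The bounds on $R^k$ then
follow from Lemma~\ref{lem:tail} in the same way. \qed
\end{proof}

\section{Tightness over general classes of algorithms}
The lower bounds already hold for $h=0$. In that case $f_1$ is a known
quadratic, so the number of subproblems solved is irrelevant.

A \emph{deterministic algorithm} produces an infinite sequence $(x^k)$. It
chooses each point using $L$, $m$, $x^0$ and the germs of $F$ at the earlier
points. It may thus use function values and derivatives of any order. A
\emph{time-invariant linear method} has the form
\begin{equation}\label{eq:lti}
 x^{k+1}=x^k-\sum_{j=0}^k\alpha_j\nabla F(x^{k-j}),\qquad
 \sum_{j\ge0}|\alpha_j|<\infty,
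\end{equation}
with real coefficients $\alpha_j$ that may depend on $L$ and $m$. Examples are
gradient descent and the heavy-ball, Nesterov and triple momentum methods with
constant momentum in $(-1,1)$.

\begin{theorem}\label{thm:lower}
Let $L,m>0$.
\begin{enumerate}
\item[(a)] For every deterministic algorithm, every $p>p_*$ and every $\eta>0$,
 there are a lower bounded $F\in\cF_{-m,L}$ on $\mathbb R$ and a point $x^0$ with
 \[
  |F'(x^0)|^2\le\eta L\Delta\qquad\text{and}\qquad
  \frac p{2L}\sum_{k\ge1}|F'(x^k)|^2>\Delta .
 \]
\item[(b)] Every method \eqref{eq:lti} satisfies
 \[
  \liminf_{N\to\infty}\ \sup_{F,x^0}\
  \frac{N\min_{0\le k\le N}\|\nabla F(x^k)\|^2}{2L\Delta}\ge\frac1{p_*},
 \]
 where $F$ ranges over the lower bounded members of $\cF_{-m,L}$ in all
 dimensions.
\end{enumerate}
\end{theorem}

By (a), no deterministic algorithm satisfies \eqref{eq:sum} with a coefficient
larger than $p_*$, whatever $K$ is. By (b), no method \eqref{eq:lti} satisfies
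\eqref{eq:min} with such a coefficient. Algorithm~\ref{alg} with
$\beta=\beta_*$ attains both limits, since for $h=0$ it has the form
\eqref{eq:lti} with $L\alpha_0=1+\beta$ and $L\alpha_j=\beta^{j+1}$ for $j\ge1$.

Both parts use the double well
\[
 W_r(u)\coloneqq-\tfrac m2u^2+\tfrac{1+m}2\,[\,|u|-r\,]_+^2\in\cF_{-m,1},\qquad
 \min W_r=-\frac{(mr)^2}{2t},
\]
where $[u]_+=\max\{u,0\}$. If $q$ and $B$ are related by \eqref{eq:def}, then
$1/q=1+m+mB$, and so
\begin{equation}\label{eq:wall}
 |W_r'(\pm r/q)|=mr|B| .
\end{equation}
This explains $C(B)$. A method that leaves the maximum at the geometric rate
$1/q$ pays $1/(1-q^2)$ on the concave part. It then pays $B^2$ for overshooting
into the convex part. The next lemma shows that irregular growth does not help.
Its proof resembles the lower bound for online bidding \cite{CKNY08}.

\begin{lemma}\label{lem:records}
Let $(u_k)_{k\ge0}$ be an unbounded real sequence and $0<C<C_*$. There are
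arbitrarily large $r$, each with an index $n$, such that $|u_k|<r$ for $k<n$ and
$\sum_{k=0}^nW_r'(u_k)^2\ge C(mr)^2$.
\end{lemma}
\begin{proof}
Let $0<r_1<r_2<\cdots$ be the successive positive record values of $|u_k|$. They
tend to infinity. Put $q_i=r_i/r_{i+1}$, and let $B_i>-1$ correspond to $q_i$
through \eqref{eq:def}. The numbers $S_i=\sum_{l\le i}r_l^2/r_i^2$ satisfy
$S_{i+1}=1+q_i^2S_i$.

Suppose that $S_i+B_i^2\le C$ for all large $i$, and let $\delta=C_*-C$. From
$C(B_i)\ge C_*$ we get $1/(1-q_i^2)\ge S_i+\delta$. Thus
\[
 S_{i+1}-S_i=1-(1-q_i^2)S_i\ge\frac{\delta}{S_i+\delta}\ge\frac\delta{C_*},
\]
which contradicts $S_i\le C$. So $S_i+B_i^2>C$ for infinitely many $i$.

For such an $i$, let $n$ be the time of the record $r_{i+1}$. By
\eqref{eq:wall}, $\sum_{k\le n}W_{r_i}'(u_k)^2>C(mr_i)^2$. By continuity this
persists when $r_i$ is replaced by a slightly larger $r$. \qed
\end{proof}

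\begin{proof}[of Theorem~\ref{thm:lower}(a)]
Choose $C<C_*$ with $ptC>1$. For $1<r\le\infty$, let $F_r$ equal $W_r$ on
$[1,\infty)$ and its tangent at $1$ on $(-\infty,1]$, where
$W_\infty(u)=-\frac m2u^2$. Take $x^0=1$. For finite $r$ we have
$\Delta=(mr)^2/(2t)-m/2$ and $|F_r'(x^0)|=m$. So the first requirement holds for
all large $r$.

Let $(x^k)$ be the run on $F_\infty$. It is also the run on $F_r$, up to and
including the first point with $x^k\ge r$. If $\sup_kx^k<\infty$, take $r$ larger
than this supremum. Then $|F_r'(x^k)|\ge m$ for all $k$, and the sum is infinite.
Otherwise apply Lemma~\ref{lem:records} to $u_k=\max\{x^k,1\}$. This gives
arbitrarily large $r$ with
$\frac p2\sum_{k=1}^nF_r'(x^k)^2\ge\frac p2\bigl(C(mr)^2-m^2\bigr)>\Delta$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}(b)]
We run delayed copies of a double well in separate coordinates. One further
coordinate serves as a clock that starts them.

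Let $\chi_k$ be the iterates of \eqref{eq:lti} on $x\mapsto-x$, started at $0$.
Then $\chi_{k+1}-\chi_k\to\alpha\coloneqq\sum_j\alpha_j$. For $\sigma>0$ let
\[
 H_{\sigma,n}(x)=-\sigma x+\tfrac14\bigl[x-\sigma\max_{k\le n}\chi_k\bigr]_+^2 .
\]
On this function the iterates up to time $n$ are $\sigma\chi_k$ and have gradient
$-\sigma$. The initial gap is $\sigma^2(1+\max_{k\le n}\chi_k)$. If $\alpha\le0$,
then $H_{1,N}$ has gap $o(N)$ and we are done.

So assume $\alpha>0$. There is $k_0\ge1$ such that
$\chi_k\ge\alpha/2+\max_{i<k}\chi_i$ for all $k\ge k_0$. Fix $0<C<C_*$ and
$\varepsilon\in(0,\frac12)$, and put $m'=(1-\varepsilon)m$. Let $(u_k)$, with
$u_0=0$, be the output of \eqref{eq:lti} when the gradient is $-1$ at time $0$ and
$-m'u_k$ at each time $k\ge1$.

This sequence is unbounded. Otherwise, for $0<z<1$, the series
$\hat u(z)=\sum u_kz^k$ and $\hat\alpha(z)=\sum\alpha_jz^j$ would converge and
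satisfy
\[
 \bigl(1-z-m'z\hat\alpha(z)\bigr)\hat u(z)=z\hat\alpha(z).
\]
The bracket equals $1$ at $z=0$ and $-m'\alpha$ at $z=1$. At one of its zeros in
$(0,1)$ the right side is $(1-z)/m'\ne0$, a contradiction.

Take $r$ and $n$ from Lemma~\ref{lem:records}. Put $\sigma=\varepsilon r$ and
$g=(1-\varepsilon)\sqrt C\,mr$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that is
supported in $(-\alpha/4,\alpha/4)$ and equals $1$ near $0$. For $N\ge k_0+n$
define
\[
\begin{aligned}
 F(x,x',v)={}&H_{\sigma,N}(x)+H_{g,k_0+n}(x')\\
 &+\sum_{j=k_0}^N\Bigl((1-\varepsilon)W_r(v_j)
 -\sigma\,\zeta\bigl(\tfrac x\sigma-\chi_j\bigr)\sin\tfrac{v_j}\sigma\Bigr).
\end{aligned}
\]
The terms containing $\zeta$ have disjoint supports. Their sum is bounded by
$\sigma$, and its Hessian has norm $O(1/\sigma)$ uniformly in $N$. The rest of $F$
is separable and lies in $\cF_{-m',1-\varepsilon}$. Hence $F\in\cF_{-m,1}$ if $r$
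is large enough. We fix such an $r$, independently of $N$.

Start at the origin. At each time $k\le N$ the first coordinate is $\sigma\chi_k$,
because every $\zeta$ factor is locally constant there. The $j$th factor equals
$1$ if $k=j$ and $0$ otherwise. So $v_j$ stays at $0$ until time $j$, when it
receives the gradient $-1$. It then equals $u_i$ at time $j+i$, for
$i\le\min\{n,N-j\}$. For $k_0+n\le k\le N$, the squared gradient norm at time $k$
is therefore at least
\[
 (1-\varepsilon)^2\sum_{i=1}^nW_r'(u_i)^2\ge g^2 .
\]
At earlier times the coordinate $x'$ gives the same bound. On the other hand,
$\Delta\le N(mr)^2/(2t)+\sigma^2\alpha N+o(N)$. The lower limit in (b) is thus at
least
\[
 \frac{(1-\varepsilon)^2Cm^2}{m^2/t+2\varepsilon^2\alpha}.
\]
Letting $\varepsilon\to0$ and $C\to C_*$ gives $tC_*=1/p_*$. \qed
\end{proof}

\section{Tight convergence rates for any number of iterations}
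Let $h=0$ and $m=L$, so that $F$ is any lower bounded function with
$L$-Lipschitz gradient. Consider a fixed-step method
$x^{k+1}=x^k-\sum_{j\le k}\alpha_{k,j}\nabla F(x^j)$, $0\le k<N$. We call it
\emph{forward} if its iterates on $-\frac L2x^2$, started at $x^0=1$, are
nondecreasing. This holds whenever all $\alpha_{k,j}\ge0$.

For $B_1,\dots,B_N\in[0,\frac12]$, put $B_0=B_{N+1}=p_{N+1}=0$ and define
\begin{equation}\label{eq:pk}
 p_k=\frac{3+B_k}2-\frac{(2+B_k)^2}{4(1+B_k)}\,p_{k+1}B_{k+1}^2\quad(k=N,\dots,1),
 \qquad p_0=1-p_1B_1^2 .
\end{equation}
Let $P_N$ be the maximum of $\sum_{k=0}^Np_k$ over $[0,\frac12]^N$.

\begin{theorem}\label{thm:finite}
Let $(B_k)$ attain $P_N$. The method
\[
 y^k=x^k-\tfrac1L\nabla F(x^k),\qquad
 x^{k+1}=y^k+\frac{B_{k+1}(2+B_k)}{2(1+B_k)}\,(y^k-y^{k-1}),
\]
with $y^{-1}=x^0$, has nonnegative coefficients and satisfies
\[
 \frac1{2L}\min_{0\le k\le N}\|\nabla F(x^k)\|^2\le\frac{\Delta}{P_N}.
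\]
For every forward method there is an instance in dimension $N+1$, with
$\Delta>0$, on which the reverse inequality holds.
\end{theorem}

For $N=1,2,3$, evaluating \eqref{eq:pk} gives $2/P_N\approx0.78753$, $0.49020$ and
$0.35585$. These agree with the numerical optima of \cite[Section~6.2]{DVR24}. We
do not prove that methods which are not forward can never do better.

The proof uses a recursion dual to \eqref{eq:pk}. Put $q_k=1/(2+B_k)$. Given
$T_0\in[\frac{25}{32},1]$, define
\begin{equation}\label{eq:nu}
 \nu_{k-1}=\frac{T_{k-1}-q_k^2}{1-q_k^2B_k^2},\quad
 T_k=1-\nu_{k-1}B_k^2\quad(1\le k\le N),\qquad\nu_N=T_N .
\end{equation}
Then $T_{k-1}=\nu_{k-1}+q_k^2T_k$. By induction,
$0<\nu_{k-1}\le\frac{3+B_k}4\le\frac78$ and $T_k\in[\frac{25}{32},1]$. Let
$J_N(T_0)$ be the maximum of $\sum_{k=0}^N\nu_k$ over $[0,\frac12]^N$, with
$J_0(T)=T$.

\begin{lemma}\label{lem:dual}
We have $J_N(1)=(P_N+1)/2$. Every maximizer of $\sum_kp_k$ lies in
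$[0,\frac25]^N$.
\end{lemma}
\begin{proof}
The factor $\frac{(2+B_k)^2}{4(1+B_k)}$ is at most $\frac{25}{24}$. Backward
induction thus gives $1<p_k\le\frac74$ for $1\le k\le N$. Hence
$S_k\coloneqq1-\frac12p_{k+1}B_{k+1}^2\in[\frac{25}{32},1]$.

Recursion \eqref{eq:pk} is equivalent to $S_k=q_k^2S_{k-1}+\frac12p_k$. Together
with \eqref{eq:nu}, this gives
$\nu_{k-1}+S_kT_k=S_{k-1}T_{k-1}+\frac12p_k$. Since $S_N=1$, we obtain
\begin{equation}\label{eq:dual}
 \sum_{i\ge k}\nu_i=S_kT_k+\frac12\sum_{i>k}p_i .
\end{equation}
For $k=0$ and $T_0=1$ this says $2\sum_i\nu_i=1+\sum_ip_i$, which proves the first
claim.

The numbers $T=T_{k-1}$ and $S=S_k$ do not depend on $B=B_k$. By
\eqref{eq:dual}, $\sum_i\nu_i$ depends on $B$ only through the summand
\[
 \nu_{k-1}(1-SB^2)=\frac{\bigl(T(2+B)^2-1\bigr)(1-SB^2)}{4(1+B)} .
\]
On $[\frac25,\frac12]$ its logarithmic derivative is
\[
 \frac{2T(2+B)}{T(2+B)^2-1}-\frac{2SB}{1-SB^2}-\frac1{1+B}
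 \le\frac{15}{14}-\frac58-\frac23<0 .
\]
This proves the second claim. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:finite}]
\emph{Upper bound.} Here $t=\tau=\frac12$, $e_k=0$ and $G^k=\nabla F(x^k)$. Also
$A_k=F(x^k)-\frac12\|G^k\|^2\ge F_{lo}$. Inequality \eqref{eq:step} still holds,
since its proof does not use the momentum.

Put $b_k=\frac{B_k}{1+B_k}$ and $v_k=(1-\frac{b_k}2)a_k$. The method reads
$x^{k+1}=y^k+B_{k+1}v_k$. Thus $v_0=a_0=-G^0$, $a_k=B_kv_{k-1}-G^k$ for $k\ge1$,
and $x^{k+1}-x^k=B_{k+1}v_k-G^k$. In particular all coefficients are nonnegative.

Apply Lemma~\ref{lem:memory} to $\psi$ at $(\xi^k,\pi^k)$ with the tangent start.
Since $\pi^k-\pi^{k-1}=x^k-x^{k-1}-\frac12a_k$, induction gives
$z_k=(1+B_k)v_{k-1}-\frac12a_k$ for $k\ge1$. Take $\omega_k=(p_k-1)b_k\ge0$. These
weights are admissible, because $B_k\le\frac25$ yields $p_k\le\frac{17}{10}$ and
\[
 \omega_{k+1}\le\tfrac7{10}\cdot\tfrac27=\tfrac15
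 <\tfrac12-\tfrac{25}{24}\cdot\tfrac{17}{10}\cdot\tfrac4{25}\le p_k-1 .
\]
Hence $\sum_k\omega_k\ip{z_k}{a_k}\ge0$. Expanding and using \eqref{eq:pk}, we get
\begin{align*}
 D_k-\omega_k\ip{z_k}{a_k}
 &=-p_kB_k\ip{v_{k-1}}{a_k}+\bigl(\tfrac34+\tfrac{\omega_k}2\bigr)\|a_k\|^2\\
 &=\tfrac{p_k}2\|G^k\|^2+\tfrac12p_{k+1}B_{k+1}^2\|v_k\|^2
   -\tfrac12p_kB_k^2\|v_{k-1}\|^2 .
\end{align*}
Summing over $k=1,\dots,N$ gives $\frac12\sum_{k=0}^Np_k\|G^k\|^2\le\Delta$. All
$p_k$ are positive, so the bound follows.

\smallskip\emph{Lower bound.} Let $1=r_0\le\dots\le r_N$ be the iterates of a
forward method on $-\frac12x^2$. Now let $B_k\ge-1$ be defined by
$r_{k-1}/r_k=q_k=1/(2+B_k)$. Given $\nu_0,\dots,\nu_N\ge0$, take
$F(x)=\sum_{k=0}^NW_{\sqrt{\nu_k}}(x_k)$ and $x^0_k=\sqrt{\nu_k}/r_k$.

Coordinate $k$ equals $\sqrt{\nu_k}\,r_i/r_k$ at every time
$i\le\min\{k+1,N\}$. Put $T_i=\sum_{k\ge i}\nu_kr_i^2/r_k^2$, so that $T_N=\nu_N$
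and $T_{i-1}=\nu_{i-1}+q_i^2T_i$. By \eqref{eq:wall},
\[
 \|\nabla F(x^0)\|^2=T_0,\quad
 \|\nabla F(x^i)\|^2\ge T_i+\nu_{i-1}B_i^2,\quad
 \Delta=\sum_k\nu_k-\frac{T_0}2 .
\]
For $T\in[0,1]$ let
\[
 U_N(T)=\sup_{B\in[-1,\infty)^N}\ \min_{\nu\ge0}
 \Bigl\{\sum_k\nu_k:\ T_0\ge T,\ T_i+\nu_{i-1}B_i^2\ge1\ (1\le i\le N)\Bigr\}.
\]
The linear program is feasible (take all $\nu_k=1$), and $U_N$ is convex. We show
that $U_N\le J_N$ on $[\frac{25}{32},1]$. By Lemma~\ref{lem:dual}, this yields an
instance with all gradient norms at least $1$ and $\Delta\le P_N/2$, as required.

We argue by induction, starting from $U_0(T)=T$. Fix $B$. If $\nu\ge0$ and
$T'\in[0,1]$ satisfy
\begin{equation}\label{eq:feas}
 \nu+q_1^2T'\ge T,\qquad T'+\nu B_1^2\ge1,
\end{equation}
then the inner minimum is at most $\nu+U_{N-1}(T')$. The choice $B_1=0$ in
\eqref{eq:nu} shows that $J_N(T)\ge T-\frac14+J_{N-1}(1)$. There are three cases.
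\begin{itemize}
\item If $B_1\in[0,\frac12]$, take $(\nu,T')=(\nu_0,T_1)$ from \eqref{eq:nu} with
 $T_0=T$. Then $\nu+J_{N-1}(T')\le J_N(T)$.
\item If $B_1<0$, take $(\nu,T')=(T-\frac14,1)$. It satisfies \eqref{eq:feas}
 because $q_1^2>\frac14$.
\item Let $B_1>\frac12$. We have $U_{N-1}(0)\le J_{N-1}(1)-\frac34$. This is clear
 for $N=1$. For $N\ge2$, the pair $(0,1)$ in \eqref{eq:feas} gives
 $U_{N-1}(0)\le U_{N-2}(1)\le J_{N-2}(1)\le J_{N-1}(1)-\frac34$. By convexity,
 $U_{N-1}(1-u)\le J_{N-1}(1)-\frac34u$ for $u\in[0,1]$. Take
 \[
  u=\frac{1-4q_1^2}{3-4q_1^2},\qquad T'=1-u,\qquad\nu=T-q_1^2T' .
 \]
 Then $\nu-\frac34u=T-\frac14$, so $\nu+U_{N-1}(T')\le J_N(T)$. Condition
 \eqref{eq:feas} holds because
 \[
  \frac u{B_1^2}=\frac{4+B_1}{B_1(8+12B_1+3B_1^2)}\le\frac{36}{59}
  <\frac{25}{32}-\frac4{25}\le\nu .
 \]
\end{itemize}
This completes the induction. \qed
\end{proof}

\section{Conclusion}
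The coefficient in the sublinear rate of DCA stays below $4$ for every fixed
splitting. One constant momentum parameter raises it to $p_*$, which has order
$(L/m)^{1/3}$. This value is exactly optimal among deterministic algorithms for
the sum of squares, and among time-invariant linear methods for the best
iterate. In contrast with the strongly convex case, the optimal best-iterate
order therefore requires a time-varying or nonlinear mechanism, such as a
restart. Two questions remain open: whether randomization can improve $p_*$ for
the sum of squares, and whether Theorem~\ref{thm:finite} holds for all
fixed-step methods.

\end{document}
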